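# A mean square proof of the limit theorems for weighted $L_p$ norms of uniform empirical and quantile processes

Claude

*Autonomous unpublished manuscript*

*Csörgő and Horváth (1988) found the limit laws of weighted $L_p$ integrals, $1\le p<\infty$, of the uniform empirical and quantile processes, for weights obeying an integrability condition, for regularly varying weights of noncritical index, and for the critical weight. We give a short proof of their theorems, in which an elementary mean square bound at each fixed point replaces approximation in supremum norm.*

**1. Introduction.** Take a sample $U_1,\dots,U_n$ from the uniform law on $(0,1)$, with order statistics $U_{1,n}\le\dots\le U_{n,n}$. Write $E_n$ for its empirical distribution function and $Q_n(s)=U_{\lceil ns\rceil,n}$, $Q_n(0)=0$, for its quantile function. Throughout, $Z_n$ stands for either of the processes

$$e_n(s)=n^{1/2}(E_n(s)-s),\qquad u_n(s)=n^{1/2}(s-Q_n(s)),$$

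and $\sigma(s)=(s(1-s))^{1/2}$.

Csörgő and Horváth (1988), cited below as [CH], obtained the asymptotic laws of $\int|Z_n|^p/q$. Their Gaussian limits rest on a theorem of M. Csörgő, S. Csörgő, Horváth and Mason (1986). It provides Brownian bridges $B_n$ such that, for small $\alpha>0$,

$$\sup_{\lambda/(n+1)\le s\le 1-\lambda/(n+1)}(n\sigma^2(s))^{\alpha}\,|Z_n(s)-B_n(s)|/\sigma(s)=O_P(1).\tag{1.1}$$

The first proof of (1.1) used the construction of Komlós, Major and Tusnády (1975). Shorter ones were given by Csörgő and Horváth (1986) and, through the Skorokhod embedding, by Mason (1991). Weighted approximation also underlies the necessary and sufficient conditions of Csörgő, Horváth and Shao (1993) and the results for CUSUM processes of Horváth and Rice (2020). For the quantile process with $p=2$, other methods are available; see Mason (1984) and del Barrio, Giné and Utzet (2005).

An integral does not require control of a supremum. By Fubini's theorem it is enough to have one bridge with

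$$E(Z_n(s)-B_n(s))^2\le Cn^{-1}(1+n\sigma^2(s))^{1/2}\qquad\text{for each }0<s<1,\tag{1.2}$$

and this is much easier to obtain than (1.1). We prove it by integrating by parts and adding variances. No embedding, maximal inequality, oscillation bound or functional limit theorem is involved. The critical weight is then handled by integrating (1.2). All the other limits, Gaussian and Poisson, follow from one application of dominated convergence.

The ingredients have precedents. Breiman (1968) and Brillinger (1969) approximated the sample through exponential partial sums. Quantile transforms of block sums go back to Csörgő and Révész (1975) and to Komlós, Major and Tusnády. Duttweiler (1973) computed the mean square of the Bahadur remainder, which Lemma 3.2 bounds. The bound of Lemma 3.3 is a case of Proposition 3.1 of Ledoux, Nourdin and Peccati (2015). Lemma 3.4 is in the spirit of Cremers and Kadelka (1986), and Lemma 3.5 is classical (Mandl, 1968; Bhattacharya, 1982). All of these lemmas are proved here. The contribution is the direct proof of (1.2) and the reduction of the theorems to it.

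Section 2 lists the results, Section 3 develops the tools, and Section 4 applies them.

**2. Results.** Fix $1\le p<\infty$. The weight $q$ is measurable on $(0,1)$ and bounded away from zero on compact subintervals. Its values beyond $1/2$ enter only because $Q_n(1/2)$ may exceed $1/2$. Let $B$ be a Brownian bridge and $W$ a Wiener process. Let $S_1,S_2,\dots$ be the partial sums of independent standard exponential variables, and put $N(t)=\#\{k:S_k\le t\}$.

In the first two theorems $1\le k_n\le n$, $k_n\to\infty$ and $k_n/n\to0$, and $I_n(x,y)$ denotes any one of

$$\int_x^y\frac{|u_n(s)|^p}{q(s)}\,ds,\qquad\int_x^y\frac{|e_n(s)|^p}{q(s)}\,ds,\qquad\int_{Q_n(x)}^{Q_n(y)}\frac{|e_n(s)|^p}{q(s)}\,ds.$$

**THEOREM 2.1.** *If $\int_0^{1/2}s^{p/2}/q(s)\,ds<\infty$, then*

$$I_n(k_n/n,1/2)\to_{\mathscr D}\int_0^{1/2}\frac{|B(s)|^p}{q(s)}\,ds,\qquad I_n(1/(n+1),k_n/n)\to_P0.$$

**THEOREM 2.2.** *Let $q(s)=s^\nu L(s)$, where $L$ varies slowly at zero, and put $c(a)=a^{\nu-1-p/2}L(a)$.*

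(i) *If $\nu<1+p/2$, then*

$$c(k_n/n)\,I_n(1/(n+1),k_n/n)\to_{\mathscr D}\int_0^1t^{-\nu}|W(t)|^p\,dt.$$

(ii) *If $\nu>1+p/2$, then*

$$c(k_n/n)\,I_n(k_n/n,1/2)\to_{\mathscr D}\int_0^1t^{\nu-p-2}|W(t)|^p\,dt.$$

(iii) *If $\nu>1+p/2$ and $\lambda>0$, then, with $y_n$ equal to either $k_n/n$ or $Q_n(k_n/n)$,*

$$\begin{aligned}
c(1/n)\int_{\lambda/n}^{k_n/n}\frac{|u_n(s)|^p}{q(s)}\,ds&\to_{\mathscr D}\int_\lambda^\infty t^{-\nu}|S_{\lceil t\rceil}-t|^p\,dt,\\
c(1/n)\int_{\lambda/n}^{y_n}\frac{|e_n(s)|^p}{q(s)}\,ds&\to_{\mathscr D}\int_\lambda^\infty t^{-\nu}|N(t)-t|^p\,dt,\\
c(1/n)\int_{U_{1,n}}^{y_n}\frac{|e_n(s)|^p}{q(s)}\,ds&\to_{\mathscr D}\int_{S_1}^\infty t^{-\nu}|N(t)-t|^p\,dt.
\end{aligned}$$

The critical weight is $\sigma^{p+2}$.

**THEOREM 2.3.** *On a rich enough probability space there are Brownian bridges $B_n$, the same for $e_n$ and $u_n$, such that for every $\lambda>0$*

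$$E\int_{\lambda/(n+1)}^{1-\lambda/(n+1)}\frac{\big||Z_n(s)|^p-|B_n(s)|^p\big|}{\sigma^{p+2}(s)}\,ds=O(1).\tag{2.1}$$

*In particular this integral is $O_P(1)$, and so is the same integral taken over $[U_{1,n},U_{n,n}]$.*

Put $m=E|N(0,1)|^p$ and $T_n(x,y)=\log\dfrac{y(n-x)}{x(n-y)}$. The constant $D=D(p)>0$ is given in Lemma 3.5. The earlier conditions on $k_n$ are now dropped.

**COROLLARY 2.1.** (i) *If $n/(n+1)\le k_n<m_n\le n^2/(n+1)$ and $T=T_n(k_n,m_n)\to\infty$, then*

$$(2DT)^{-1/2}\Big\{\int_{k_n/n}^{m_n/n}\frac{|Z_n(s)|^p}{\sigma^{p+2}(s)}\,ds-mT\Big\}\to_{\mathscr D}N(0,1).$$

(ii) *Let $0\le k_n<m_n\le n$, $k_n^*=\max(k_n,1)$ and $m_n^*=\min(m_n,n-1)$. If $T=T_n(k_n^*,m_n^*)\to\infty$, then*

$$(2DT)^{-1/2}\Big\{\int_{Q_n(k_n/n)}^{Q_n(m_n/n)}\frac{|e_n(s)|^p}{\sigma^{p+2}(s)}\,ds-mT\Big\}\to_{\mathscr D}N(0,1).$$

**REMARK 2.1.** Theorems 2.1 and 2.3 carry the same numbers in [CH]. The bridges used there are covered by Remark 4.1. Theorem 2.2 consists of Theorems 2.2 and 2.4–2.6 of [CH], and Corollary 2.1 of its two corollaries. We do not revisit the remarks of [CH] on extending the integrals down to zero.

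**REMARK 2.2.** For part (ii) of the corollary, [CH] assume $T_n(k_n,m_n)\to\infty$. This agrees with our condition when $1\le k_n<m_n\le n-1$, but in general it is insufficient, as $k_n=1/n$, $m_n=2$ shows. Indeed, the statistic is at least $-m(T/2D)^{1/2}$, so it can be asymptotically normal only if $T\to\infty$.

**3. Tools and background.** Write $\|X\|_2=(EX^2)^{1/2}$ and

$$v=v_n(s)=1+n\sigma^2(s).$$

Constants $C$ never depend on $n$ or on the point $s$. For given $s\in(0,1)$ we put

$$k=\lceil ns\rceil,\qquad t=k/(n+1),\qquad X=U_{k,n}=Q_n(s).$$

Then $|s-t|\le1/n$, and the beta variable $X$ has mean $t$ and variance $\sigma^2(t)/(n+2)$.

**LEMMA 3.1.** *For each $r>0$, $\;E|Z_n(s)|^r\le C_r(v/n)^{r/2}$.*

PROOF. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $E\exp(\pm\theta n^{1/2}e_n(x))\le\exp(\theta^2n\sigma^2(x))$ for $0\le\theta\le1$. Let $y>0$ and let $x\in[0,1]$ satisfy $|x-s|\le y/n$, so that $n\sigma^2(x)\le v+y$. Taking $\theta=1/(2v^{1/2})$ gives

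$$P\{\pm n^{1/2}e_n(x)\ge y\}\le\exp\big(1/4-y/(4v^{1/2})\big).$$

For $e_n$ use $x=s$. For $u_n$, note that $\pm n^{1/2}u_n(s)>y$ implies $\pm n^{1/2}e_n(x)\ge y$ at the point $x=s\mp y/n$, which then lies in $(0,1)$. Now integrate the tail bound. □

The next lemma lets one bridge serve both processes.

**LEMMA 3.2.** $E(e_n(s)-u_n(s))^2\le5v^{1/2}/n$.

PROOF. The function $h(x)=\min(x,s)-xs$ is 1-Lipschitz, vanishes at $0$ and $1$, and has derivative $I(x\le s)-s$. As a function of $U_i$ alone, $X$ is Lipschitz with derivative $I(U_i=X)$ almost everywhere. Integration by parts in $U_i$ therefore gives

$$E\,e_n(s)u_n(s)=-\sum_{i=1}^nE\,h'(U_i)X=\sum_{i=1}^nE\,h(U_i)I(U_i=X)=Eh(X).$$

Also $Ee_n^2(s)=h(s)$ and $Eu_n^2(s)\le\sigma^2(t)+1/n\le h(s)+2/n$. Hence

$$E(e_n(s)-u_n(s))^2\le2/n+2E|X-s|\le2/n+2(2v)^{1/2}/n.\qquad\square$$

**LEMMA 3.3.** *Let $Y$ be standard normal and $j\ge1$. There is a function $f$ such that $\Gamma=f(Y)$ has the gamma law of shape $j$ and*

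$$E(\Gamma-j-j^{1/2}Y)^2\le1.$$

PROOF. Let $f$ be the increasing map carrying the normal law to the gamma law. It is smooth and $f'>0$. For smooth increasing $\varphi$, square integrable under the relevant law, we have the integration by parts formulas

$$EY\varphi(Y)=E\varphi'(Y),\qquad E(\Gamma-j)\varphi(\Gamma)=E\Gamma\varphi'(\Gamma).$$

(Write $\varphi$, less its value at the mean, as an integral of $\varphi'$, and use Tonelli's theorem.) Apply the first to $f$ and the second to $f^{-1}$:

$$\operatorname{Cov}(\Gamma,Y)=Ef'(Y)=E\big[\Gamma/f'(Y)\big].$$

By the Cauchy–Schwarz inequality, $\operatorname{Cov}(\Gamma,Y)\ge E\Gamma^{1/2}$. So the mean square in question is at most

$$2j-2j^{1/2}E\Gamma^{1/2}=E(\Gamma^{1/2}-j^{1/2})^2\le E(\Gamma-j)^2/j=1.\qquad\square$$

We can now prove (1.2).

**THEOREM 3.1.** *For each $n$, the order statistics and a Brownian bridge $B_n$ can be defined jointly so that, for both choices of $Z_n$,*

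$$\|Z_n(s)-B_n(s)\|_2\le Cn^{-1/2}v^{1/4},\qquad0<s<1.$$

PROOF. Call an integer $a\in[0,n+1]$ a *node* if $a$ or $n+1-a$ is a perfect square. Start from a Wiener process $W$. For each pair of consecutive nodes $a<b$, apply Lemma 3.3 with $j=b-a$ and $Y=(W(b)-W(a))/j^{1/2}$. Split the resulting $\Gamma$ into $j$ pieces at $j-1$ uniform points, whose relative positions are chosen independently of everything else.

Listed from left to right, all the pieces form $n+1$ independent standard exponential variables. Let $S_k$ be their partial sums, and set

$$U_{k,n}=S_k/S_{n+1},\qquad B_n(x)=(n+1)^{-1/2}\{xW(n+1)-W(x(n+1))\}.$$

These have the required laws, and the $U_{k,n}$ are independent of $S_{n+1}$.

Put $R_k=S_k-k-W(k)$. The increments of $R$ between consecutive nodes are independent and centred, with variances at most 1. The interval $(0,k]$ contains at most $k^{1/2}$ squares. It contains at most $k^{1/2}+1$ numbers $n+1-i^2$, because $(n+1)^{1/2}-(n+1-k)^{1/2}\le k^{1/2}$. Moreover, the last node $a\le k$ satisfies $k-a\le2k^{1/2}$. Thus

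$$\|R_k\|_2\le\|R_a\|_2+2(k-a)^{1/2}\le(3k^{1/2})^{1/2}+2(2k^{1/2})^{1/2}\le5k^{1/4}.$$

The construction is symmetric under reversal of $[0,n+1]$, so also $\|R_{n+1}-R_k\|_2\le5(n+1-k)^{1/4}$.

From $S_{n+1}(X-t)=S_k-tS_{n+1}$ we get the identity

$$(n+1)(t-X)-(n+1)^{1/2}B_n(t)=(S_{n+1}-n-1)(X-t)-(1-t)R_k+t(R_{n+1}-R_k).$$

By independence, the first term on the right has second moment $(n+1)\operatorname{Var}X\le1$. The other two together have norm at most $10((n+1)\sigma^2(t))^{1/4}\le10(2v)^{1/4}$. Therefore

$$\|(n+1)^{1/2}(t-X)-B_n(t)\|_2\le Cn^{-1/2}v^{1/4}.$$

Finally, $|u_n(s)-(n+1)^{1/2}(t-X)|\le2n^{-1/2}$ and $\|B_n(t)-B_n(s)\|_2\le n^{-1/2}$. This settles $u_n$, and Lemma 3.2 then gives $e_n$. □

Either the sample or the bridge may be prescribed in Theorem 3.1, the other being drawn from its conditional law.

**LEMMA 3.4.** *Let $X_n(t)$ and $X(t)$, $t>0$, be jointly measurable processes. Suppose that, for almost every $t$, $X_n(t)\to_PX(t)$ and $\|X_n(t)\|_2\le g(t)$ for $n\ge n_0$, where $g$ is integrable. Then $E\int_0^\infty|X_n(t)-X(t)|\,dt\to0$.*

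PROOF. Uniform integrability gives $E|X_n(t)-X(t)|\to0$, and by Fatou's lemma this expectation is at most $2g(t)$. Apply Fubini's theorem and dominated convergence. □

About slow variation we need only Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6). For each $\varepsilon>0$ there is $s_0>0$ such that $L(a)/L(s)\le2\max\{(s/a)^\varepsilon,(a/s)^\varepsilon\}$ whenever $0<a,s\le s_0$. Since $L$ is bounded below on $[s_0,3/4]$, it follows that

$$L(a)/L(at)\le C\max(t^\varepsilon,t^{-\varepsilon})\qquad\text{if }a\le s_0\text{ and }at\le3/4.\tag{3.1}$$

The last lemma is needed only for the corollary. Let $V$ be the stationary Ornstein–Uhlenbeck process with covariance $e^{-|x-y|}$, and put

$$\psi(x)=e^{x^2/2}\int_x^\infty(|y|^p-m)e^{-y^2/2}\,dy.$$

**LEMMA 3.5.** *With $D=2E\psi^2(V(0))\in(0,\infty)$, we have, as $T\to\infty$,*

$$(DT)^{-1/2}\int_0^T(|V(x)|^p-m)\,dx\to_{\mathscr D}N(0,1).$$

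PROOF. The function $\psi$ is odd, is not identically zero, grows at most polynomially, and solves $\psi'(x)-x\psi(x)=m-|x|^p$. Write $dV=-V\,dx+2^{1/2}dW$ and let $\Psi'=\psi$. Itô's formula gives

$$\int_0^T(|V|^p-m)\,dx=\Psi(V(0))-\Psi(V(T))+2^{1/2}\int_0^T\psi(V)\,dW.$$

The first two terms are $O_P(1)$ by stationarity. The last is a continuous martingale whose quadratic variation, divided by $T$, tends almost surely to $D$ by the ergodic theorem. The martingale central limit theorem completes the proof. □

**4. Proofs.**

PROOF OF THEOREMS 2.1 AND 2.2. Let $\alpha_n$ and $\beta_n$ be the limits of integration, random or not. In Theorem 2.1 put $a=1$ and $w_n=1/q$. In Theorem 2.2 put $a=k_n/n$ for (i) and (ii), $a=1/n$ for (iii), and $w_n(t)=t^{-\nu}L(a)/L(at)$, which tends to $t^{-\nu}$. After the substitution $s=at$, every normalized integral takes the form

$$\int_{\alpha_n/a}^{\beta_n/a}|\zeta_n(t)|^pw_n(t)\,dt,\qquad\zeta_n(t)=a^{-1/2}Z_n(at).\tag{4.1}$$

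We check the two hypotheses of Lemma 3.4.

*Pointwise convergence.* Only the law of (4.1) for each $n$ matters, so we may choose how to realize the samples.

For Theorem 2.1, couple every sample to the same bridge $B$. Then $\zeta_n(t)\to_PB(t)$ by Theorem 3.1.

For (i) and (ii), fix $W$ and couple the $n$th sample to the bridge $a^{1/2}\{W(s/a)-sW(1/a)\}$. Since $na\to\infty$ and $a\to0$,

$$\|\zeta_n(t)-W(t)\|_2\le C(na)^{-1/2}(1+nat)^{1/4}+ta^{1/2}\to0.$$

For (iii), take $U_{k,n}=S_k/S_{n+1}$ with a single sequence $(S_k)$. Since $S_{n+1}/n\to1$, for each fixed $t$ we have, almost surely,

$$n^{1/2}u_n(t/n)\to t-S_{\lceil t\rceil},\qquad n^{1/2}e_n(t/n)\to N(t)-t,\qquad nU_{1,n}\to S_1.$$

Lemma 3.1 shows that $Q_n(x_n)/x_n\to_P1$ whenever $nx_n\to\infty$, and $EU_{1,n}=1/(n+1)$. Hence the endpoints in (4.1) converge in probability to those in the table below. In the first assertion of Theorem 2.1 the limits are $0$ and $1/2$, and in the second both are $0$.

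| Case | Limiting endpoints | $J_n$ | $g(t)/C$ |
|---|---|---|---|
| Theorem 2.1 | $0$ and $1/2$, or $0$ and $0$ | $[\delta/n,3/4]$ | $t^{p/2}/q(t)$ on $(0,3/4]$ |
| (i) | $0$ and $1$ | $[\delta/n,2a]$ | $t^{p/2-\nu-\varepsilon}$ on $(0,2]$ |
| (ii) | $1$ and $\infty$ | $[a/2,3/4]$ | $t^{p/2-\nu+\varepsilon}$ on $[1/2,\infty)$ |
| (iii) | $\lambda$ or $S_1$, and $\infty$ | $[\delta/n,3/4]$ | $t^{p/2-\nu+\varepsilon}$ on $[\delta,\infty)$ |

*Domination.* Fix $0<\delta<1/2$, with $\delta<\lambda$ in (iii), and take $J_n$ from the table. Since $P\{U_{1,n}<\delta/n\}\le\delta$, the interval $[\alpha_n,\beta_n]$ lies in $J_n$ except with probability at most $\delta+o(1)$. Put

$$X_n(t)=|\zeta_n(t)|^pw_n(t)\,I(\alpha_n<at<\beta_n)\,I(at\in J_n).$$

For $at\in J_n$ we have $v_n(at)\le(1+1/\delta)nat$, so Lemma 3.1 gives $\||\zeta_n(t)|^p\|_2\le Ct^{p/2}$. Thus $\|X_n(t)\|_2\le g(t)$ for large $n$, with $g$ as in the table and zero elsewhere. For Theorem 2.2 we have used (3.1) with $0<\varepsilon<|\nu-1-p/2|$. In every case $g$ is integrable.

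By Lemma 3.4, $\int X_n$ converges in mean to the integral of the limiting integrand between the limiting endpoints. The only effect of $J_n$ on the limit is to replace $S_1$ by $\max(S_1,\delta)$, and these differ with probability at most $\delta$. Letting $\delta\downarrow0$ proves that (4.1) converges in probability.

In (ii) the limit obtained is $\int_1^\infty t^{-\nu}|W(t)|^p\,dt$. It has the stated law because $tW(1/t)$ is a Wiener process. □

PROOF OF THEOREM 2.3. Take the bridges of Theorem 3.1. On the range of integration $n\sigma^2\ge\lambda/4$, so $v\le Cn\sigma^2$. Combine

$$\big||x|^p-|y|^p\big|\le p\,|x-y|\,(|x|^{p-1}+|y|^{p-1})\tag{4.2}$$

with the Cauchy–Schwarz inequality, Theorem 3.1 and Lemma 3.1 to get

$$E\big||Z_n(s)|^p-|B_n(s)|^p\big|\le C\sigma^p(s)\,(n\sigma^2(s))^{-1/4}.$$

For every $\alpha>0$,

$$\int_{\lambda/(n+1)}^{1-\lambda/(n+1)}(n\sigma^2(s))^{-\alpha}\frac{ds}{\sigma^2(s)}\le Cn^{-\alpha}\int_{\lambda/(n+1)}^\infty s^{-1-\alpha}\,ds=O(1).\tag{4.3}$$

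The case $\alpha=1/4$ is (2.1). The last assertion follows because $[U_{1,n},U_{n,n}]$ lies in the range of integration with probability at least $1-2\lambda$, and $\lambda$ is arbitrary. □

**REMARK 4.1.** The $O_P(1)$ conclusions also hold for any other bridges that satisfy (1.1) with some $\alpha>0$, and so for those of [CH]. In that case (4.2) bounds the integral by $O_P(1)$ times

$$\int(n\sigma^2)^{-\alpha}\big(|Z_n|^{p-1}+|B_n|^{p-1}\big)\sigma^{-p-1}\,ds,$$

whose mean is bounded by Lemma 3.1 and (4.3).

PROOF OF COROLLARY 2.1. Put $\ell(s)=\frac12\log(s/(1-s))$. Comparing covariances shows that $B_n(s)/\sigma(s)=V_n(\ell(s))$, where $V_n$ is a copy of $V$. Hence

$$\int_x^y\frac{|B_n(s)|^p}{\sigma^{p+2}(s)}\,ds=2\int_{\ell(x)}^{\ell(y)}|V_n(z)|^p\,dz.\tag{4.4}$$

Since $\ell(m_n/n)-\ell(k_n/n)=T_n(k_n,m_n)/2$, part (i) follows from Theorem 2.3 and Lemma 3.5.

In (ii) we have $k_n^*<m_n^*$ for large $n$. Put $i=\lceil k_n^*\rceil$ and $j=\lceil m_n\rceil$. The integral runs from $U_{i,n}$ to $U_{j,n}$, except that when $k_n=0$ it also includes

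$$\int_0^{U_{1,n}}\frac{|e_n(s)|^p}{\sigma^{p+2}(s)}\,ds=\frac2p\Big(\frac{nU_{1,n}}{1-U_{1,n}}\Big)^{p/2}=O_P(1).$$

By Theorem 2.3 it therefore equals (4.4) with $x=U_{i,n}$ and $y=U_{j,n}$, up to $O_P(1)$.

The variables $\log(S_k/k)$, $k\ge1$, form a tight family, and $2\ell(U_{k,n})$ is distributed as $\log S_k-\log(S_{n+1}-S_k)$. Thus $2\ell(U_{k,n})=\log(k/(n+1-k))+O_P(1)$ uniformly in $1\le k\le n$. Consequently

$$\ell(U_{i,n})=\ell(k_n^*/n)+O_P(1),\qquad\ell(U_{j,n})=\ell(m_n^*/n)+O_P(1).$$

The integral of $|V_n|^p$ over any fixed interval of length $K$ has mean $mK$. Replacing the random endpoints in (4.4) by $\ell(k_n^*/n)$ and $\ell(m_n^*/n)$ therefore changes it by $O_P(1)$, and Lemma 3.5 applies again. □
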